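# Finitely Many Subdigraph Densities of the $r$-Factor Proximity Catch Digraph Characterize Spatial Randomness Exactly When $1+1/d\le r<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative arc density of the $r$-factor proximity catch digraph is a $U$-statistic that tests complete spatial randomness against particular families of segregation and association alternatives. We ask whether some $U$-statistic of the same unlabelled digraph gives a test consistent against *every* alternative. For independent, identically distributed observations in a simplex of dimension $d\ge2$, the answer is yes if and only if $1+1/d\le r<\infty$. In this range we construct such a test, of order $O(d^6)$ independent of $r$. Its asymptotic power also exceeds its level against every bounded perturbation of the null density of size $n^{-1/2}$. The test rests on a quasirandomness theorem, valid for all $r\in[1,\infty)$: any large digraph that has the null densities of all oriented graphs on $O(d^6)$ vertices is within $o(n^2)$ arcs of the proximity catch digraph of an equidistributed point set. For triangles and $3/2\le r<\infty$, an explicit statistic of order 13, computable in cubic time, is consistent against every alternative with an almost everywhere positive density.

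## 1 Introduction

Catch digraphs built from the relative positions of two classes of points go back to Priebe, DeVinney and Marchette (2001). Ceyhan and Priebe (2005) defined the $r$-factor proximity catch digraph (PCD), later called the proportional-edge PCD, and based a spatial test on its domination number. Ceyhan, Priebe and Wierman (2004) used its relative density instead. That statistic is a $U$-statistic, and they showed it to be consistent against a one-parameter family of segregation alternatives and a one-parameter family of association alternatives. Later work treated other proximity regions (Ceyhan, Priebe and Marchette, 2007), the underlying graphs (Ceyhan, 2010) and uniformity on an interval (Ceyhan, 2020). To our knowledge, no PCD test on a triangle has been shown to be consistent against all alternatives.

The relative density counts copies of the smallest subdigraph, a single arc. In this article we ask whether counting finitely many further subdigraphs removes every blind spot of the test, and how the answer depends on $r$. There is a precedent in rank tests of independence. Kendall's $\tau$ misses many alternatives, but patterns of five points, and even of four, detect every continuous alternative (Hoeffding, 1948; Yanagimoto, 1970; Král' and Pikhurko, 2013; Bergsma and Dassios, 2014). For a PCD there are two additional difficulties. The vertex region of a point is not recorded in the digraph, and the marginal distributions must be tested as well.

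Section 3.1 shows that, for every finite $r\ge1$, finitely many densities determine the limit of the null digraph among the limits of *all* digraphs. Section 3.2 shows that, for finite $r$, they determine the sampling distribution exactly when $r\ge1+1/d$. The test is constructed in Section 3.3, an explicit planar statistic is given in Section 3.4, and several triangles are treated in Section 3.5.

The first of these results is a quasirandomness theorem in the sense of Chung, Graham and Wilson (1989). In the language of Lovász and Szegedy (2011), it says that the limit is finitely forcible. From the latter paper we take the passage from densities to identities among typical neighborhoods. From Glebov, Grzesik, Klimošová and Král' (2015) we take the idea of multiplying the pieces of a piecewise polynomial identity and then arguing by continuity. Further related work is discussed in Section 4.

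## 2 Preliminaries

### 2.1 $r$-Factor Proximity Maps

Throughout, $d\ge2$ and $m=d+1$. Let $T\subset\mathbb R^d$ be a simplex with vertices $\mathsf y_1,\dots,\mathsf y_m$, and let $1-u_i(x)$ be the barycentric coordinate of $x$ at $\mathsf y_i$. We identify $T$ with $\{u\in[0,1]^m:\sum_iu_i=d\}$, so its shape plays no role.

Let $i(x)$ be the index of the smallest $u_i(x)$, with ties broken by any fixed measurable rule. Thus $x$ lies in the vertex region of $\mathsf y_{i(x)}$ based on the center of mass. For $r\in[1,\infty)$ the $r$-factor proximity region is
$$N^r(x)=\{z\in T:\ u_{i(x)}(z)\le r\,u_{i(x)}(x)\}.$$
The PCD of points $X_1,\dots,X_n$ is the digraph $D_n$ on $\{1,\dots,n\}$ with an arc $(a,a')$, $a\neq a'$, whenever $X_{a'}\in N^r(X_a)$. For $r=\infty$ the digraph is complete under every absolutely continuous distribution, so no consistent test exists. From now on $r$ is finite.

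### 2.2 Subdigraph Densities

An *oriented graph* is a digraph with no loops and at most one arc between any two vertices. For an oriented graph $H$ and a digraph $D$, let $\rho(H,D)$ be the proportion of injective maps from the vertices of $H$ to those of $D$ that send arcs to arcs. When $H$ is a single arc, this is the relative density of $D$.

A *kernel* is a measurable function $W:\Omega^2\to[0,1]$, not necessarily symmetric, on a standard probability space $(\Omega,\pi)$. Put
$$\mu(H,W)=\int\prod_{(a,a')\text{ an arc of }H}W(x_a,x_{a'})\ \prod_a\pi(dx_a).$$
For a probability measure $F$ on $T$, write $\mu(H,F)$ for this quantity when $(\Omega,\pi)=(T,F)$ and $W(x,z)=\mathbf 1\{z\in N^r(x)\}$. If the $X_a$ are iid from $F$, then $\rho(H,D_n)$ is a $U$-statistic with mean $\mu(H,F)$. It depends only on the isomorphism class of $D_n$.

### 2.3 Null and Alternative Hypotheses

The null hypothesis $H_0$ is $F=\mathcal U$, the uniform distribution on $T$. A *fixed alternative* is any other Borel probability measure on $T$. It may have atoms or fail to have full support, so the segregation and association families of Ceyhan, Priebe and Wierman are included.

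A *local alternative* is a sequence $F_{1/\sqrt n}$, where $dF_\epsilon=(1+\epsilon g)\,d\mathcal U$ and $g$ is bounded, has mean zero and is not almost everywhere zero.

### 2.4 Proximity Regions Under the Null Hypothesis

For nonempty $I\subseteq\{1,\dots,m\}$ and $s_i\in[0,1]$, the set $\{u_i\le s_i,\ i\in I\}$ is empty or homothetic to $T$, and
$$\mathcal U(u_i\le s_i,\ i\in I)=p_I^{\,d},\qquad p_I=\Bigl(1-\sum_{i\in I}(1-s_i)\Bigr)_+. \tag{1}$$
The region $N^r(x)$ has measure $s^d$, where $s=\min(1,r\min_iu_i(x))$ is its *scale*.

Put $t_k=r(1-1/k)$ for $1\le k\le m$, and $b=\min(1,t_m)$. Notice that $b=1$ exactly when $r\ge1+1/d$. By (1) and inclusion–exclusion, on each vertex region the scale has the following density on $(0,1)$:
$$\ell(t)=\sum_{k=1}^mc_k(t-t_k)_+^{d-1},\qquad c_k=(-1)^{k-1}\frac dm\binom mk\Bigl(\frac kr\Bigr)^d. \tag{2}$$
Let $\ell_\beta(t)=\sum_{k\le\beta}c_k(t-t_k)^{d-1}$. Any $d$ powers $(t-a)^{d-1}$ with distinct complex $a$ are linearly independent. Hence $\ell_1,\dots,\ell_d$ are nonzero polynomials, and $\ell>0$ almost everywhere on $(0,b)$. Also $\ell_m=0$, because $r\min_iu_i$ has density $m\ell$ on $(0,r)$ and never exceeds $t_m$.

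Almost surely the arcs of $D_n$ are unchanged when every coordinate $u_i$ is replaced by the *truncated coordinate* $\min(u_i,b)$.

We use two elementary facts about $\mathcal U$.

**(F1)** If $i\ne j$ and $f(u_i)=\tilde f(u_j)$ almost surely, then $f$ and $\tilde f$ equal one constant almost everywhere. Indeed, $(u_i,u_j)$ has a positive density on $\{u_i+u_j>1\}$.

**(F2)** (Pexider's equation.) If the $f_i$ are bounded and $\sum_if_i(u_i)$ is almost surely constant, then $f_i(t)=at+a_i$ almost everywhere, with a common slope $a$. To see this, let $\partial_{jk}$ be the derivative in the direction that raises $u_j$ and lowers $u_k$ at unit rate. Applying $\partial_{ij}\partial_{ik}$ with $i,j,k$ distinct gives $f_i''=0$ in the sense of distributions. Applying $\partial_{ij}$ then equates the slopes.

On any probability space, write $|S|$ for the integral of a $[0,1]$-valued function $S$. We identify sets with their indicators and ignore null sets. Put
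$$\iota(S,S')=|S(1-S')|\cdot|S'(1-S)|.$$
Two sets *cross* if $\iota>0$, and otherwise they are *nested*. By (1), under $\mathcal U$ the sets $\{u_i\le s\}$ and $\{u_j\le s'\}$ with $0<s,s'<1$ cross exactly when $i\ne j$.

Define a real polynomial $Q$ of degree $d^2$ by
$$Q(s^d,t^d,p^d)=\prod_{\zeta_1,\zeta_2,\zeta_3}(1-\zeta_1s-\zeta_2t+\zeta_3p),$$
where each $\zeta$ runs over the $d$-th roots of unity. For $2\le k\le m$ let
$$\Psi_k(S_1,\dots,S_k)=|S_1\cdots S_k|\;Q\bigl(|S_1\cdots S_{k-1}|,\,|S_k|,\,|S_1\cdots S_k|\bigr)^2\prod_{a<a'}\iota(S_a,S_{a'}).$$
This quantity is nonnegative. Under $\mathcal U$ it vanishes on all proximity regions, because $p_I=p_{I\setminus\{i\}}+s_i-1$ whenever $p_I>0$. The next lemma is a converse.

**Lemma 1:** Let $I$ have at most $m$ elements. For $i\in I$, let $S_i(s)$, $0<s<b_i\le1$, be an increasing family of sets with $|S_i(s)|=s^d$. Suppose that sets from different families cross, and that $\Psi_k$ vanishes on all tuples from different families, for $2\le k\le |I|$. Then $\bigl|\prod_{i\in I}S_i(s_i)\bigr|$ is either identically $0$ or identically $p_I^{\,d}$.

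**Proof:** Use induction on $|I|$, the case $|I|=1$ being the hypothesis. Let $I=I'\cup\{i\}$, and let $f$ be the $d$-th root of the measure in question. It is continuous and nondecreasing in each $s_j$.

Suppose that $O=\{f>0\}$ is nonempty. By induction, at each point of $O$ we have $p_{I'}>0$ and $\zeta_3f=\zeta_1p_{I'}+\zeta_2s_i-1$ for some roots of unity. These equations define finitely many relatively closed sets covering $O$, so their interiors are dense in $O$.

On such an interior, monotonicity of $f$ forces $\zeta_1=\zeta_2=\zeta_3$. Since $f$ is real and $f\le s_i$, this common value is $1$. By continuity, $f=p_I$ on $O$. Thus $O$ is open and closed in the convex set $\{p_I>0\}$, and so equals it. $\blacksquare$

## 3 Characterizing and Testing Complete Spatial Randomness

### 3.1 Quasirandomness of the Null Digraph

No geometric assumption is made on $W$ in the following theorem.

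**Theorem 1:** For each $d\ge2$ there is an integer $K=K(d)=O(d^6)$ with the following property. Let $r\in[1,\infty)$, and let $W$ be a kernel with $\mu(H,W)=\mu(H,\mathcal U)$ for all oriented graphs $H$ on at most $K$ vertices. Then there is a measurable map $v:\Omega\to[0,b]^m$, distributed as the truncated coordinates under $\mathcal U$, such that
$$W(x,z)=\mathbf 1\{v_{j(x)}(z)\le r\,v_{j(x)}(x)\}\quad\text{almost everywhere,}$$
where $j(x)$ is the index of the smallest coordinate of $v(x)$.

See Appendix 1 for the proof.

**Corollary 1:** Let $r\in[1,\infty)$. Let $D'_n$ be arbitrary digraphs on $n$ vertices with $\rho(H,D'_n)\to\mu(H,\mathcal U)$ for all oriented graphs $H$ on at most $K$ vertices. Then the vertices can be placed in $T$ so that their empirical measure converges weakly to $\mathcal U$ and their PCD differs from $D'_n$ in $o(n^2)$ arcs.

See Appendix 2 for the proof.

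### 3.2 Characterization of the Uniform Distribution

**Theorem 2:** Let $1+1/d\le r<\infty$, and let $F$ be a Borel probability measure on $T$. If $\mu(H,F)=\mu(H,\mathcal U)$ for all oriented graphs $H$ on at most $K$ vertices, then $F=\mathcal U$.

**Proof:** Here $b=1$, so Theorem 1 gives a map $v:T\to T$ carrying $F$ to $\mathcal U$. Let $\mathcal S$ be the support in $L^1(F)$ of the law of $N^r(X)$, $X\sim F$. Since $\ell>0$ almost everywhere on $(0,1)$, it contains all the sets $S_i(s)=\{v_i\le s\}$ with $0<s<1$.

On the other hand, $\mathcal S\subseteq\bigcup_j\mathcal G_j$, where $\mathcal G_j$ is the closure of $\{N^r(x):x\in\operatorname{supp}F,\ i(x)=j\}$. Each member of $\mathcal G_j$ has the form $\{u_j\le c\}$ or $\{u_j<c\}$, so any two members are nested. The $m$ sets $S_i(1/2)$ cross one another, so after renumbering the $v_i$ we have $S_i(1/2)\in\mathcal G_i$. Since $S_i(s)$ crosses $S_j(1/2)$ for $j\ne i$, it follows that $S_i(s)\in\mathcal G_i$ for all $s$.

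Thus there is a threshold $f_i(s)\in[0,1]$ such that, almost surely, $u_i\le f_i(s)$ on $\{v_i\le s\}$ and $u_i\ge f_i(s)$ on its complement. The function $f_i$ is nondecreasing and $v_i$ has no atoms, so $u_i=f_i(v_i)$ almost surely. From $\sum_iu_i=d$ and (F2) we obtain $u_i=av_i+a_i$, with $a\ge0$ and $a_i\ge0$.

Suppose that $a_i>0$. Then every member of $\mathcal G_i$ contains $\{u_i\le ra_i\}$, which has positive measure because $r>1$. This contradicts $F(S_i(s))=s^d\to0$ as $s\to0$. Hence all the $a_i$ vanish, $a=1$ and $u=v$. $\blacksquare$

The range of $r$ is sharp, and the number of vertices must grow with $d$.

**Proposition 1:**

(a) If $1\le r<1+1/d$, there is a smooth, positive, nonconstant density under which $D_n$ has its null distribution for every $n$.

(b) If $1+1/d<r<\infty$, there is a smooth, positive, nonconstant density under which $D_{d+1}$ has its null distribution. In particular, $K(d)\ge d+2$.

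**Proof:** In both parts the density is $1+g$, and $\varphi$ denotes a small, smooth, nonzero function with compact support in an open convex set $O\subset T$.

(a) Now $b<1$. Let $O$ be the interior of $\{u_1>b,\ u_2>b\}$, and take $g=\partial_{12}\varphi$. Within $O$ the truncated coordinates are constant in the direction of $\partial_{12}$. Their distribution is therefore unchanged, and so is that of $D_n$.

(b) Let $O$ be the interior of $\{\min_iu_i>1/r\}$, on which $N^r(x)=T$. Take $g=\bigl(\prod_{j<k}\partial_{jk}\bigr)\varphi$, which is nonzero. In the probability of a given labelled digraph, expand $\prod_{a=1}^{d+1}(1+g(x_a))$.

Consider a term with at least two factors $g$, one of them $g(x)$. The points carrying these factors catch all other points. The at most $d-1$ remaining points each examine one coordinate of $x$. So two coordinates $j,k$ of $x$ are not examined, and integration in the direction of $\partial_{jk}$ shows that the term vanishes.

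The terms with exactly one factor $g$ are finitely many linear functionals of $\varphi$. We choose $\varphi$ in their common kernel. $\blacksquare$

### 3.3 The Test, Its Consistency and Its Local Power

Computing the measures in $\Psi_k$ under $F$, define
$$\tau_k(F)=\int\Psi_k\bigl(N^r(x_1),\dots,N^r(x_k)\bigr)\,dF^k,\qquad \theta(F)=\sum_{k=2}^d\tau_k(F)+\sum_H\bigl(\mu(H,F)-\mu(H,\mathcal U)\bigr)^2.$$
The last sum is over the oriented graphs on at most $K$ vertices.

Each factor $|S_{a_1}\cdots S_{a_j}|$ is represented by a new vertex receiving arcs from $a_1,\dots,a_j$, and a product of densities is the density of a disjoint union. Hence $\theta(F)$ is a fixed linear combination of densities $\mu(H,F)$, with $H$ on at most $q=O(d^6)$ vertices. Let $\widehat\theta_n$ be the same linear combination of the $\rho(H,D_n)$. It is a $U$-statistic of order $q$ with a bounded symmetric kernel $h$ and mean $\theta(F)$.

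**Lemma 2:** Let $1+1/d\le r<\infty$, and let $g$ be as in Section 2.3. Then $\sum_{k=2}^d\tau_k(F_\epsilon)=c\,\epsilon^2+O(\epsilon^3)$ with $c>0$.

**Proof:** The sum is a polynomial in $\epsilon$ that is nonnegative near $0$ and vanishes at $0$. So it has the stated form with $c\ge0$. Suppose that $c=0$.

Put $p_I(\epsilon)=F_\epsilon(u_i\le s_i,\ i\in I)^{1/d}$, and let a dot denote the derivative at $\epsilon=0$. Let $I=I'\cup\{i\}$ have $k\le d$ elements. Consider points in the vertex regions indexed by $I$, with scales $s_j\in(0,1)$ such that $p_I(0)>0$.

At $\epsilon=0$, the factors of $\Psi_k$ other than $Q^2$ are positive. The factor $1-p_{I'}(\epsilon)-p_{\{i\}}(\epsilon)+p_I(\epsilon)$ of $Q$ vanishes at $\epsilon=0$, and for almost all scales the other factors of $Q$ do not. Since $\ell>0$ almost everywhere, Fatou's lemma gives $\dot p_I=\dot p_{I'}+\dot p_{\{i\}}$ for almost all such scales. By continuity this holds for all of them.

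Hence $\dot p_I=\sum_{i\in I}\xi_i(s_i)$, where $\xi_i=\dot p_{\{i\}}$ is locally Lipschitz on $(0,1)$. That is,
$$\int_{\{u_i\le s_i,\ i\in I\}}g\,d\mathcal U=d\,p_I^{\,d-1}\sum_{i\in I}\xi_i(s_i)\qquad\text{on }\{p_I>0\}.$$
Take $|I|=d$, so that $(u_i)_{i\in I}$ has density $d!$ on this set. Differentiating once in each variable yields $g=\sum_{i\in I}\xi_i'(u_i)$ almost everywhere.

Comparing different sets $I$ shows that $\xi_i'(u_i)=\xi_j'(u_j)$ for all $i,j$. By (F1), $g$ is constant, hence zero. This is a contradiction. $\blacksquare$

**Theorem 3:** Let $1+1/d\le r<\infty$ and $\alpha\in(0,1)$.

(i) Under $H_0$, $n\widehat\theta_n$ converges in law to $\sum_j\gamma_j(Z_j^2-1)$. Here the $Z_j$ are iid standard normal, and the $\gamma_j\ge0$ are not all zero and depend only on $d$ and $r$. Let $C_\alpha$ be the $1-\alpha$ quantile of this law. The test that rejects when $n\widehat\theta_n>C_\alpha$ has asymptotic level $\alpha$.

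(ii) The test is consistent against every fixed alternative.

(iii) Against every local alternative, its power converges to a limit strictly greater than $\alpha$.

**Proof:** By Theorem 2, $\theta(F)\ge0$, with equality only for $F=\mathcal U$. Let $h_1$ and $h_2$ be the null conditional expectations of $h$ given one and two arguments. Then
$$\theta(F_\epsilon)=q\epsilon\int h_1g\,d\mathcal U+\binom q2\epsilon^2\iint h_2(x,z)g(x)g(z)\,d\mathcal U^2+O(\epsilon^3).$$
Nonnegativity for every $g$ and both signs of $\epsilon$ shows that $h_1=0$ and that $h_2$ is positive semidefinite.

Let $\gamma_j$ be the eigenvalues of $\binom q2h_2$, and let $g_j$ be the coefficients of $g$ along the corresponding orthonormal eigenfunctions. By Lemma 2, $\sum_j\gamma_jg_j^2>0$. Part (i) is now the limit theorem for degenerate $U$-statistics (Serfling, 1980, Section 5.5.2), and the limit law is continuous.

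Part (ii) holds because $\widehat\theta_n\to\theta(F)>0$ almost surely.

For (iii), the terms of order at least three in the Hoeffding decomposition are $o_P(1/n)$ under $H_0$. By contiguity the same is true under the local alternative. The limit law of $n\widehat\theta_n$ is then that of $\sum_j\gamma_j\bigl((Z_j+g_j)^2-1\bigr)$ (Gregory, 1977). For $c>0$ we have $P((Z_j+g_j)^2>c)\ge P(Z_j^2>c)$, with strict inequality if $g_j\ne0$. Choose $j$ with $\gamma_jg_j^2>0$ and condition on the other variables. Since $\alpha<1$, the resulting threshold $c$ is positive with positive probability, and (iii) follows. $\blacksquare$

**Remark:** The relative density has no counterpart of (iii). Its influence function is invariant under the symmetries of $T$, so it is orthogonal to a linear trend such as $g=u_1-u_2$. $\square$

### 3.4 An Explicit Statistic in the Plane

For $d=2$,
$$Q(A,B,C)=\bigl(1+A^2+B^2+C^2-2(A+B+C+AB+AC+BC)\bigr)^2-64ABC.$$
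Given two points, let $P_{11}$, $P_{10}$ and $P_{01}$ be the probabilities that a third point is caught by both, by the first only and by the second only. Then
$$\tau_2(F)=\mathbf E\bigl[P_{11}P_{10}P_{01}\;Q(P_{11}+P_{10},\,P_{11}+P_{01},\,P_{11})^2\bigr]. \tag{3}$$
The polynomial in brackets has degree 11, and its coefficients do not involve $r$.

For an ordered pair of vertices of $D_n$, let $n_{11},n_{10},n_{01}$ be the corresponding counts among the other $n-2$ vertices. Replace each monomial $P_{11}^iP_{10}^jP_{01}^k$ in (3) by the ratio of falling factorials
$$(n_{11})_i\,(n_{10})_j\,(n_{01})_k\big/(n-2)_{i+j+k},$$
and average over the pairs. This gives a $U$-statistic $\widehat\tau_n$ of order 13 with mean $\tau_2(F)$, computable in $O(n^3)$ operations.

**Corollary 2:** Let $d=2$ and $3/2\le r<\infty$. Parts (i) and (iii) of Theorem 3 hold with $\widehat\tau_n$ in place of $\widehat\theta_n$. Part (ii) holds for every fixed alternative with an almost everywhere positive density.

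**Proof:** The proofs of (i) and (iii) used only nonnegativity, vanishing at $\mathcal U$ and Lemma 2. For (ii), suppose that $F$ has an almost everywhere positive density and $\tau_2(F)=0$.

Let $v_i^2$ be the distribution function of $u_i$ evaluated at $u_i$. Then $u_i=f_i(v_i)$ for an increasing homeomorphism $f_i$ of $[0,1]$. Since $r\ge3/2$, every set $\{v_i\le s\}$ with $0<s<1$ lies in the support of the law of $N^r(X)$. By continuity, $\Psi_2$ vanishes on pairs of these sets, and sets with different $i$ cross.

Lemma 1 now gives $F(v_i\le s,\,v_j\le t)=(s+t-1)_+^2$ for $i\ne j$. The other possibility is excluded by taking $s,t$ near $1$. So each pair $(v_i,v_j)$ has its null distribution, and therefore $\mathbf E(v_1+v_2+v_3-2)^2=0$. Thus $v$ is uniform on $T$. By (F2) each $f_i$ is affine, hence the identity. $\blacksquare$

### 3.5 Multiple Triangle Case

Let the convex hull of a fixed finite set be divided into Delaunay simplices $T_1,\dots,T_J$ with volume fractions $w_j$. The PCD is built separately in each cell, and the null hypothesis is uniformity on the hull.

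**Corollary 3:** Let $1+1/d\le r<\infty$. There is a $U$-statistic of order $q$, depending only on the digraph and on the cell containing each vertex, for which all three parts of Theorem 3 hold, with the $\gamma_j$ now depending also on the $w_j$.

**Proof:** Let $F^{(j)}$ be $F$ conditioned on $T_j$. The functional
$$\sum_j\bigl(F(T_j)-w_j\bigr)^2+\sum_jF(T_j)^q\,\theta(F^{(j)})$$
is the mean of such a $U$-statistic. It is nonnegative and vanishes only under the null hypothesis.

Its coefficient of $\epsilon^2$ along $F_\epsilon$ is positive. This follows from the first sum if $g$ has nonzero integral over some cell, and from Lemma 2 otherwise. The proof of Theorem 3 now applies. $\blacksquare$

## 4 Discussion

The threshold $1+1/d$ is the smallest $r$ at which some proximity region fills the simplex. Below it, the digraph cannot detect certain rearrangements of mass. This bears on the choice of $r$. In the plane, Pitman efficacy against association favors values close to $1$ (Ceyhan, Priebe and Wierman, 2004). At those values, Proposition 1(a) shows that no statistic of the digraph is consistent against all alternatives.

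Omnibus tests of uniformity based on other graphs are known. For example, Ebner, Nestmann and Schulte (2020) use random geometric graphs whose radius shrinks with $n$. In our setting $r$ and the order of the statistic are fixed, and the unlabelled digraph suffices. The recovery of coordinates from order relations in Theorem 2 resembles uniqueness results for ordinal embedding (Kleindessner and von Luxburg, 2014), which use comparisons of distances rather than finitely many averages.

Every graphon occurs as part of a finitely forcible graphon (Cooper, Král' and Martins, 2018), but that construction adds auxiliary vertices. Theorem 1 concerns the PCD itself, and its bound is uniform in $r$.

We have shown only that $d+2\le K(d)=O(d^6)$, and the smallest sufficient order remains open even for triangles. The statistic $\widehat\theta_n$ is too large for practical use. The statistic $\widehat\tau_n$ is easy to compute, but we have not studied its finite sample power, and we do not claim that it is consistent against densities that vanish on part of the triangle.

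## Appendix 1: Proof of Theorem 1

We first show that the nontrivial rows of $W$ are sets forming at most $m$ chains without gaps. We then show that these chains intersect as in (1) and are sampled as in (2). Finally we match each vertex with its own proximity region. The size of $K$ is checked at the end.

### Identities among the rows

Let $\nu$ be the law of the row $N_x=W(x,\cdot)$ in $L^1(\pi)$, and let $\mathcal S$ be its support. Almost every row belongs to $\mathcal S$. The *null model* is the kernel of the PCD on $(T,\mathcal U)$.

An *expression* $E(S_1,\dots,S_k)$ is built from integrals $|S_{a_1}\cdots S_{a_j}|$ with distinct indices, using real linear combinations, products and integration of variables against $\nu$. It is continuous on $\mathcal S^k$. Both $\int E\,d\nu^k$ and $\int E^2\,d\nu^k$ are linear combinations of densities of oriented graphs. Therefore, provided $K$ covers these graphs, an expression that vanishes almost everywhere in the null model vanishes *everywhere* on $\mathcal S^k$. Compare Lemmas 2.7 and 3.2 of Lovász and Szegedy (2011).

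Among any $m+1$ null regions, two belong to the same vertex of $T$. So on $\mathcal S$ we have
$$\prod_{1\le a<a'\le m+1}\iota(S_a,S_{a'})=0,\qquad\text{and also}\qquad\Psi_k=0\quad(2\le k\le m). \tag{4}$$
Taking all the $S_a$ equal gives $|S(1-S)|=0$. Hence $\mathcal S$ consists of sets, and no $m+1$ of them cross pairwise. Call $S\in\mathcal S$ *proper* if $0<|S|<1$, and call $|S|^{1/d}$ its *scale*.

Define the symmetric, nonnegative expression
$$\kappa(S,S')=|SS'|\;Q(|S|,|S'|,|SS'|)^2.$$
By (4) it vanishes on crossing pairs. On a nested pair with scales $t\le s$ it equals
$$\kappa_0(t,s)=t^d\prod_{\zeta_1,\zeta_2,\zeta_3}\bigl(1+(\zeta_3-\zeta_1)t-\zeta_2s\bigr)^2.$$
This vanishes if $t=0$ or $s=1$, so $\kappa>0$ only on nested pairs of proper sets. For fixed $s\in(0,1)$, none of $\kappa_0(t,s)$, $\kappa_0(s,t)$ and $\kappa_0(t,t)$ is the zero polynomial in $t$.

Put $\omega(t,s)=\kappa_0(t,s)(s^d-t^d)$, which is a polynomial in $t^d$ and $s^d$. For a polynomial $f$ in $t^d$, define the expression
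$$M_f(S)=\int\kappa(Y,S)\,|S(1-Y)|\,f(|Y|^{1/d})\,\nu(dY).$$
If $S$ is proper with scale $s$, this is the integral of $\omega(t,s)f(t)$ over the proper $Y\subsetneq S$, where $t$ is the scale of $Y$.

### Three lemmas

Let $\mathcal P_L$ be the space of real polynomials in $t^d$ of degree at most $L$ in that variable. The first lemma is the usual sign change argument (Karlin and Studden, 1966).

**Lemma 3:** Let a complex measure on $[0,\infty)$ consist of at most $B_1$ atoms and a density. Suppose that the density is a polynomial of degree at most $B_2$ on each of at most $B_3$ bounded intervals, and is zero elsewhere. If the measure annihilates $\mathcal P_L$ with $L\ge2B_1+(B_2+1)B_3$, then it is zero.

**Proof:** Treat the real and imaginary parts separately. The density changes sign at most $(B_2+1)B_3$ times. Take $f\in\mathcal P_L$ to be the product of a simple factor for each sign change and a squared factor for each atom. Then $f$ times the density has constant sign and integral zero, so the density vanishes. Interpolation then shows that the atoms vanish. $\blacksquare$

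Every measure to which we apply Lemma 3 has $B_1,B_2=O(d^3)$ and $B_3=O(d)$, uniformly in $r$. Fix $L_0=O(d^4)$ large enough for all of them, and put $L=L_0+2d^2+2$. Then $\omega(\cdot,s)\,\mathcal P_{L_0}\subseteq\mathcal P_L$.

A *label* is a pair $(\beta,\zeta)$ with $1\le\beta\le d$ and $\zeta^d=1$. For $s>0$ define, on $t\ge0$,
$$G_{\beta,\zeta,s}(t)=\zeta\ell_\beta(\zeta t)\,\mathbf 1\{t<s\}-\sum_{k=2}^\beta c_k(t-t_k)^{d-1}\,\mathbf 1\{t<t_k\}.$$

**Lemma 4:** Every proper $S\in\mathcal S$, with scale $s$, has a label such that
$$M_f(S)=\int_0^\infty\omega(t,s)f(t)\,G_{\beta,\zeta,s}(t)\,dt\qquad\text{for all }f\in\mathcal P_L. \tag{5}$$

**Proof:** Write $M_j$ for $M_f$ with $f=t^{dj}$, and define real polynomials
$$R_{\beta,j}(\sigma)=\sum_{k\le\beta}c_k\int_{t_k}^{\sigma}\omega(t,\sigma)\,t^{dj}(t-t_k)^{d-1}\,dt.$$
By (2), a proper null region with scale $s\in[t_\beta,t_{\beta+1}]$ satisfies $M_j=R_{\beta,j}(s)$ for all $j$. With an indeterminate $y$, consider
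$$(1-|S|)\prod_{(\beta,\zeta)}\ \sum_{j=0}^Ly^j\bigl(M_j(S)-R_{\beta,j}(\zeta s)\bigr). \tag{6}$$
The product is invariant under complex conjugation and under multiplication of $s$ by a $d$-th root of unity. Its coefficients are therefore real polynomials in $s^d=|S|$ and the $M_j(S)$, so they are expressions.

They vanish in the null model, and hence on $\mathcal S$. For proper $S$, one of the sums over $j$ must then be the zero polynomial in $y$. That is, $M_j(S)=R_{\beta,j}(\zeta s)$ for one label and all $j\le L$.

Finally, write $\int_{t_k}^{\zeta s}=\int_0^{\zeta s}-\int_0^{t_k}$, and substitute $t\mapsto\zeta t$ in the first integral. Since $\omega$ depends only on $d$-th powers, this gives (5). $\blacksquare$

**Lemma 5:** For any labels and $0<s<s'$, neither $G_{\beta',\zeta',s'}$ nor $G_{\beta',\zeta',s'}-G_{\beta,\zeta,s}$ vanishes almost everywhere.

**Proof:** For either function, subtract the polynomial just to the right of $s'$ from the polynomial just to the left. The result is
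$$\zeta'\ell_{\beta'}(\zeta't)+\gamma\,(t-s')^{d-1}$$
for a constant $\gamma$, and $\gamma=0$ unless $s'\in\{t_2,\dots,t_d\}$. Suppose that it vanishes. Since $\ell_{\beta'}\ne0$, we have $\gamma\ne0$. So $s'\le t_d$, and $\ell_{\beta'}$ is a multiple of $(t-\zeta's')^{d-1}$.

If $\beta'=d$, this is impossible because $\ell_d=-c_m(t-t_m)^{d-1}$ and $s'<t_m$. If $\beta'<d$, it gives a linear relation among at most $d$ distinct powers $(t-a)^{d-1}$. In this relation the power with $a=t_1=0$ has coefficient $c_1\ne0$, which contradicts linear independence. $\blacksquare$

### The proper sets form chains without gaps

Every proper set strictly contains another proper set. Otherwise the left side of (5) would vanish, and Lemma 3 would contradict Lemma 5. So every proper set contains proper sets of infinitely many scales. It follows that for proper $S\subseteq S'$ there is $Y\in\mathcal S$ with $\kappa(S,Y)\kappa(Y,S')>0$.

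The identity
$$\kappa(S_1,S_2)\,\kappa(S_2,S_3)\,\kappa(S_3,S_4)\,\kappa(S_4,S_5)\,\iota(S_1,S_5)=0$$
holds in the null model, and hence on $\mathcal S$. Together with the previous paragraph, it shows that being nested is a transitive relation on proper sets. By (4), the proper sets therefore form at most $m$ chains, and sets from different chains cross.

Fix one chain. Its members are determined by their scales. Let $\Sigma$ be the set of these scales, and let $\lambda$ be the measure that $\nu$ induces on $\Sigma$. Since $\mathcal S$ is closed, $\Sigma$ is closed in $(0,1)$. It has no least element, so $\inf\Sigma=0$. For the member with scale $s$,
$$M_f(S)=\int_{(0,s)}\omega(t,s)f(t)\,\lambda(dt).$$

Take $s<s'$ in $\Sigma$, with labels $(\beta,\zeta)$ and $(\beta',\zeta')$, and take $f\in\mathcal P_{L_0}$. Apply (5) at $s$ to $\omega(\cdot,s')f$, apply it at $s'$ to $\omega(\cdot,s)f$, and subtract. Since $\omega(s,s)=0$, we obtain
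$$\int_{(s,s')}\omega(t,s)\omega(t,s')f(t)\,\lambda(dt)=\int_0^\infty\omega(t,s)\omega(t,s')f(t)\,\bigl(G_{\beta',\zeta',s'}-G_{\beta,\zeta,s}\bigr)(t)\,dt. \tag{7}$$
By Lemmas 3 and 5, the right side is nonzero for some $f$. So $\Sigma$ has a point between $s$ and $s'$. Hence $\Sigma$ is an interval with left endpoint $0$.

### The distribution of the scale

Both sides of (5) are continuous in $s$, so the scales admitting a given label form a closed subset of $\Sigma$. Suppose that $s\notin\{t_2,\dots,t_d\}$ admits two labels. By Lemma 3 their functions $G$ agree. Comparing the jumps at $s$ shows that their first terms agree, and then so do their remaining sums. The two labels thus give the same $G$ at every scale, and so the same closed set.

Let $V$ be a component of the interior of $\Sigma$ with $t_2,\dots,t_d$ removed. By connectedness, one label $(\beta,\zeta)$ serves throughout $V$. By (7), the measure $\eta=\lambda-\zeta\ell_\beta(\zeta t)\,dt$ satisfies
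$$\int_{(s,s')}\omega(t,s)\omega(t,s')\,\eta(dt)=0\qquad\text{for all }s<s'\text{ in }V. \tag{8}$$

Take $s=x-\delta$ and $s'=x+\delta$. As $\delta\to0$, uniformly for $|t-x|<\delta$,
$$\omega(t,s)\omega(t,s')=-\bigl(\delta^2-(t-x)^2\bigr)\bigl(d^2x^{2d-2}\kappa_0(x,x)^2+o(1)\bigr).$$
Write $\eta=\phi\,|\eta|$ with $|\phi|=1$. The weight $(\delta^2-(t-x)^2)_+$ is a mixture of indicators of intervals centered at $x$. By the Lebesgue–Besicovitch differentiation theorem, the $|\eta|$-average of $\phi$ with this weight tends to $\phi(x)\neq0$ for $|\eta|$-almost every $x$. So (8) forces $\kappa_0(x,x)=0$ for $|\eta|$-almost every $x\in V$.

Thus $\lambda$ consists of a polynomial density of degree less than $d$ on each of at most $d$ intervals, together with atoms. The atoms lie among the $t_k$, the right endpoint of $\Sigma$ and the $O(d^3)$ zeros of $\kappa_0(t,t)$.

Now index the chains by $i$. Let $S_i(s)$ be their members, $\lambda_i$ their measures and $b_i$ their right endpoints. The moments $\int|S|^j\,d\nu$ for $j\le L_0$ have their null values. Apply Lemma 3 to the difference between the law of the scale and its null law, including any atoms at $0$ and $1$. It shows that the two laws agree. In particular,
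$$\sum_i\lambda_i=m\,\ell(t)\,dt\quad\text{on }(0,1),\qquad b_i\le b, \tag{9}$$
and almost no row is empty.

### Intersections of the chains

Let $k_0=m$ if $r>1$, and $k_0=d$ if $r=1$. In either case $k_0(1-b)<1$. By (1), the integral
$$\int\prod_{a<a'\le m}\iota(S_a,S_{a'})\ \prod_{|I|=k_0}\Bigl|\prod_{a\in I}S_a\Bigr|\ d\nu^m$$
is positive in the null model, where $I$ runs over subsets of $\{1,\dots,m\}$. It is therefore positive for $W$.

So there are exactly $m$ chains, and the first possibility in Lemma 1 is excluded whenever $|I|\le k_0$. If $r=1$ and $|I|=m$, the two possibilities coincide, because $s_i<d/(d+1)$ implies $p_I=0$. Hence
$$\Bigl|\prod_{i\in I}S_i(s_i)\Bigr|=p_I^{\,d}\qquad\text{for all }I\text{ and all }s_i\in(0,b_i). \tag{10}$$

Next we separate the terms of (9). Put $\Delta(s,t)=\min(s,t)^d-(s+t-1)_+^d$. By (10), the integral $\iint|SS'|\,d\nu^2$ equals $\sum_i\iint\Delta\,d\lambda_i\,d\lambda_i$ plus a term that depends only on the law of the scale.

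Let $\eta_i=\lambda_i-\ell(t)\,dt$ and $f_i(t)=\eta_i([t,1))$. Since $\sum_i\eta_i=0$, the integral exceeds its null value by
$$\sum_i\iint\Delta\,d\eta_i\,d\eta_i=\frac12\sum_i\int\bigl(f_i(u_1)-f_i(u_2)\bigr)^2\,d\mathcal U,$$
where the equality follows from (1). This excess is zero. By (F1), each of the continuous functions $f_i$ is constant. Hence $\lambda_i=\ell(t)\,dt$ and $b_i=b$ for every $i$.

### Matching each vertex with its proximity region

Let $v_i(z)$ be the infimum of the rational $s\in(0,b)$ with $z\in S_i(s)$, or $b$ if there is none. Then $S_i(s)=\{v_i\le s\}$. By (10), $v$ is distributed as the truncated coordinates.

Let $\sigma(x)$ be the scale of $N_x$, and let $j(x)$ be the index of its chain, chosen arbitrarily if $\sigma(x)=1$. Then
$$W(x,z)=\mathbf 1\{v_{j(x)}(z)\le\sigma(x)\}\quad\text{almost everywhere.} \tag{11}$$

Consider
$$\iint\bigl(1-W(y,x)\bigr)\,\kappa(N_x,N_y)\,\bigl(r^d|N_y|-|N_x|\bigr)\,\pi(dx)\,\pi(dy).$$
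It is a linear combination of densities of oriented graphs, so it has its null value. Only pairs whose rows lie in the same chain contribute. By (11), it equals $\int_{\{\sigma<1\}}\Gamma\bigl(v_{j(x)}(x),\sigma(x)\bigr)\,\pi(dx)$, where
$$\Gamma(a,s)=\int_0^a\kappa_0\bigl(\min(s,t),\max(s,t)\bigr)\,(r^dt^d-s^d)\,\ell(t)\,dt.$$

For $s\in(0,b)$, the integrand is negative for almost every $t<s/r$ and positive for almost every $t\in(s/r,b)$. So $\Gamma(\cdot,s)$ has its unique minimum on $[0,b]$ at $a=s/r$. In the null model this minimum is attained for almost every $x$, and $\sigma$ has its null law. Therefore $\sigma(x)=r\,v_{j(x)}(x)$ almost everywhere on $\{\sigma<1\}$.

It follows that $\sigma\ge\min(1,r\min_jv_j)$ almost everywhere. The two sides have the same distribution, so they are equal almost everywhere. Thus $j(x)$ is the index of the smallest coordinate of $v(x)$ when $\sigma(x)<1$, and $r\min_jv_j(x)\ge1$ otherwise. With (11), this is the required representation.

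### The number of vertices

The largest graphs come from the squares of the coefficients of (6). That product has $d^2$ factors. Each $M_j$ uses $O(L)$ vertices, and each $R_{\beta,j}$ has degree $O(dL)$ in $s$. So every monomial uses $O(d^2L)=O(d^6)$ vertices. All the other constraints use $O(d^4)$ vertices. The parameter $r$ enters the coefficients but none of these bounds. $\blacksquare$

## Appendix 2: Proof of Corollary 1

We use the compactness theorem for kernels on $[0,1]$. It states that every sequence of kernels has a subsequence which, after measure preserving rearrangements, converges in cut norm to a kernel, and that the densities of oriented graphs converge along it. See Lovász and Szegedy (2007), and for nonsymmetric kernels Abraham, Delmas and Weibel (2023, Theorems 1.3 and 1.5).

It suffices to show that every subsequence has a further subsequence along which the conclusion holds. Let $W_n$ be the step kernel of $D'_n$, rearranged so that $W_n\to W$ in cut norm along such a subsequence. Then $W$ satisfies the hypothesis of Theorem 1, and in particular takes only the values $0$ and $1$. For kernels, convergence in cut norm implies weak convergence, so
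$$\|W_n-W\|_1=\iint(W_n-W)(1-2W)\longrightarrow0.$$

Independently for each vertex $a$, choose $z_a$ uniformly from its cell in $[0,1]$. Then choose $x_a\in T$ from $\mathcal U$ conditioned on having truncated coordinates $v(z_a)$.

The $x_a$ are independent and their laws average to $\mathcal U$, so their empirical measure converges to $\mathcal U$ in probability. The expected number of ordered pairs on which their PCD disagrees with $D'_n$ is at most $n^2\|W_n-W\|_1=o(n^2)$. Hence some sequence of placements has both required properties. $\blacksquare$
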